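# BEYOND PROJECTION: A SLICING PROOF OF THE EXACT GATE-BUDGET CURVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The analysis of Matrix Zonotopic Attention determines the least mean squared error with which $L$ gated linear terms can approximate a quadratic, under Gaussian and under spherical inputs. Its proof computes the quadratic projection of a gate for each law, bounds the inertia of a sum of projections, and solves a matrix nearness problem. We give one short proof for both laws that needs none of these steps. Once the gate arguments are fixed, the model is affine on a slice of codimension $L$. Its error there is at least the variance of a quadratic form, and eigenvalue interlacing turns that variance into the sharp bound. The argument recovers every clause of both theorems and applies unchanged to arbitrary joint gating of $L$ linear features. We also shorten the analysis of the complementary two-row code, where one derivative estimate does the work of two separate estimates.

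## 1 INTRODUCTION

How much of a quadratic must a model with $L$ gates miss? Anonymous (2026) gives the exact amount. For Gaussian inputs, the model misses everything beyond the $L$ leading eigenvalues of each sign. For spherical inputs, it misses the spread that remains when $L$ eigenvalues are deleted from each end of the spectrum. These are Theorems 4.5 and 4.6 of that paper, which we call *the source*. We write MZ-4.5, MZ-4.6 and so on for its numbered results.

The source labels no result as its main theorem. We take this pair as the main result: it is an exact characterization over a whole nonlinear class, and it is the only theoretical result that the source's experiments check directly.

The difficulty is the lower bound, and our approach is to hold all the gates fixed at once. The model is then affine in the remaining $d-L$ coordinates, while the target has the same quadratic part on every slice. A slice of a Gaussian is a Gaussian, and a slice of a sphere is a sphere. The problem with $L$ gates therefore reduces to the problem with none. No integral involving a gate is computed.

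The proof uses two elementary facts, the variance of a quadratic form and Cauchy interlacing. Both are proved in Appendix A.1, and no result of the source is assumed.

The source also highlights a two-row code (MZ-4.10). Section 4.3 gives a smaller, independent simplification of its proof.

## 2 RELATED WORK

**Fixed-budget gated approximation.** The only earlier proof of the two curves that we know is in Appendices C.2–C.3 of the source. It conditions on one gate direction at a time to compute that gate's quadratic projection. Belrose & Rigg (2025) derive such Gaussian projections for given networks. We condition on all gate directions together and bound the error itself. Our upper bound is the source's construction, written once for both laws, and the fourth-moment calculation is the standard one that it also uses.

**Polynomial layers.** Ghorbani et al. (2019) obtain a one-sided eigenvalue tail for quadratic activations and positive semidefinite targets. Compression to the orthogonal complement of the weights appears in their analysis of the associated tangent model. Arefin et al. (2026) and Fatima & Shaska (2026) prove that the exact bilinear width of a quadratic form is the larger of its two inertia indices. Fatima & Shaska use the classical device of restricting to the common kernel of one factor from each product, which is the closest algebraic precedent for our slices. They also obtain the two-sided Frobenius tail, through a doubly stochastic trace inequality as the source does. These results concern polynomial predictors and do not bound the error of nonlinear gates.

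**Conditioning and interlacing.** Conditioning on linear features is standard in ridge approximation (see Constantine et al., 2016). Interlacing is classical (Horn & Johnson, 2013, Section 4.3), and its use here resembles the familiar proof of the Eckart–Young theorem from Weyl's inequalities. The new observation is that combining the two loses nothing for the gated class, under either law.

## 3 THE GATED CLASS AND ITS INPUT LAWS

Let $Q$ be a symmetric $d\times d$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, of which $n_+(Q)$ are positive and $n_-(Q)$ are negative. The target is $f(x)=c_*+a_*^\top x+x^\top Qx$. For an integer $L\ge0$, set

$$
\mathcal G_L=\Big\{c+a^\top x+\sum_{l=1}^L(b_l^\top x)\tanh(w_l^\top x+\theta_l)\Big\},
\qquad
\mathcal E_L=\inf_{g\in\mathcal G_L}\mathbb E\,(f(X)-g(X))^2,
$$

with no bound on the parameters.

The input law enters through a set $\mathcal T$ of shifts, for which $t\|X\|^2$ is constant, and through the number $\kappa=\frac23\mathbb EX_1^4$ (evaluated in Lemma A.1).

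| Law of $X$ | $\mathcal T$ | $\kappa$ |
|---|---|---|
| $\mathcal N(0,I_d)$ | $\{0\}$ | $2$ |
| uniform on $r\mathbb S^{d-1}$, with $d\ge2$ and $r>0$ | $\mathbb R$ | $2r^4/[d(d+2)]$ |

Write $s_+=\max\{s,0\}$. With indices in $\{1,\dots,d\}$, define

$$
R_L(t)=\sum_{i>L}(\lambda_i-t)_+^2+\sum_{i\le d-L}(t-\lambda_i)_+^2 .
$$

## 4 THEORETICAL ANALYSIS

### 4.1 One argument covers both input laws

**Theorem 4.1 (Common curve).** Under either law, for every $Q$ and $L$,

$$
\mathcal E_L=\kappa\,\inf_{t\in\mathcal T}R_L(t). \tag{1}
$$

*Proof idea.* Rotate so that $x=(y,z)\in\mathbb R^{d-L}\times\mathbb R^L$ and the gates see only $z$. For fixed $z$, the residual is $y^\top Ay$ plus an affine function of $y$, where $A$ is a principal block of $Q$. The variance formula bounds the error below by $\kappa\min_{t\in\mathcal T}\sum_i(\mu_i-t)^2$, where the $\mu_i$ are the eigenvalues of $A$. Interlacing confines $\mu_i$ to $[\lambda_{i+L},\lambda_i]$, and $R_L(t)$ is the sum of squared distances from $t$ to these intervals. Conversely, each gate can supply one difference of squares. Appendix A.2 is the complete proof.

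**Corollary 4.2 (Gaussian curve; MZ-4.5 in full).** Let $X\sim\mathcal N(0,I_d)$. List the positive eigenvalues of $Q$ as $\alpha_1\ge\alpha_2\ge\cdots$ and the absolute values of the negative ones as $\beta_1\ge\beta_2\ge\cdots$, continuing both lists by zeros. Then

$$
\mathcal E_L=2\sum_{j>L}(\alpha_j^2+\beta_j^2), \tag{2}
$$

which vanishes exactly when $L\ge\max\{n_+(Q),n_-(Q)\}$. The infimum is approached with gate weights tending to zero, but $f\notin\mathcal G_L$ if $Q\ne0$. Under $\mathcal N(0,\Sigma)$, with $\Sigma$ possibly singular, (2) holds for the spectrum of $\Sigma^{1/2}Q\Sigma^{1/2}$.

**Corollary 4.3 (Spherical curve; MZ-4.6 in full).** Let $X$ be uniform on $r\mathbb S^{d-1}$. If $2L\ge d$, then $\mathcal E_L=0$. Otherwise

$$
\mathcal E_L=\frac{2r^4}{d(d+2)}\sum_{i=L+1}^{d-L}(\lambda_i-\bar\lambda_L)^2, \tag{3}
$$

where $\bar\lambda_L$ is the average of $\lambda_{L+1},\dots,\lambda_{d-L}$. In both cases,

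$$
\mathcal E_L=\kappa\min\big\{\|Q-C-tI\|_F^2:\ t\in\mathbb R,\ C=C^\top,\ n_\pm(C)\le L\big\}. \tag{4}
$$

The smallest $L$ with $\mathcal E_L=0$ is $\min_t\max\{n_+(Q-tI),n_-(Q-tI)\}$. It equals $\lfloor d/2\rfloor$ when the eigenvalues are distinct.

*Why the constant survives slicing.* Spherical slices have lower dimension and varying radius, so one might expect to need the distribution of that radius. But the constant in the variance formula is always two thirds of the fourth moment of one coordinate. Averaging over slices returns $\frac23\mathbb EX_1^4=\kappa$ by the tower property.

### 4.2 The lower bound does not depend on the gates

**Corollary 4.4 (Arbitrary gating).** Equation (1) remains true for each of the following classes:

(a) all functions $c(Wx)+a(Wx)^\top x$, where $W\in\mathbb R^{L\times d}$ and the maps $c:\mathbb R^L\to\mathbb R$ and $a:\mathbb R^L\to\mathbb R^d$ are Borel;

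(b) $\mathcal G_L$ with tanh replaced by a globally Lipschitz $\phi$ that has a nonzero derivative at some point $\theta_0$.

Part (b) is MZ-C.8. Part (a) goes further. For example, a mixture of any number of affine experts, whose router reads $L$ linear features, cannot beat the infimum for $L$ tanh gates. Appendix A.3 proves all three corollaries.

### 4.3 One estimate suffices for the two-row code

Let $D\in4\mathbb N$, $s\ge1$ and $\epsilon\in[0,1]$. Put $P=I-\mathbf 1\mathbf 1^\top/D$ and $N(x)=Px/\sqrt{\|Px\|^2/D+\epsilon}$. The source builds $z_1,z_2\in\mathbb R^D$ by repeating $\sqrt{2/5}\,(2,1,-1,-2)$ and $\sqrt{2/5}\,(1,-2,2,-1)$, and sets

$$
S_i=\operatorname{diag}(\operatorname{sign}z_i),\quad P_i=P-z_iz_i^\top/D,\quad J=[S_1P_1\ \ S_2P_2],\quad B=\begin{pmatrix}B_1\\B_2\end{pmatrix}=J^\top(JJ^\top)^{-1}.
$$

With $a_0=(\sum_{j=0}^s\epsilon^j)^{1/2}$, the magnitude readout and its affine decoding are

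$$
\Phi(q)=\sum_{i=1}^2\big|N^{\circ s}(z_i+B_iq)\big|,\qquad \Psi=a_0\Phi-|z_1|-|z_2|.
$$

**Theorem 4.5 (Two-row access; MZ-4.10 with better conditioning).** We have $\|B\|_2=\sqrt5$. On the ball $\|q\|\le1/10$, both encoded rows keep their signs and have variance at least one, and

$$
\|\Psi'(q)-I\|_2\le\frac{5\|q\|}{\sqrt D}+\frac{15\sqrt5\,\|q\|^2}{2D}<\frac3{10}, \tag{5}
$$

$$
\|\Psi(q)-q\|\le\frac{5\|q\|^2}{2\sqrt D}+\frac{5\sqrt5\,\|q\|^3}{2D}. \tag{6}
$$

On this ball $\Psi$ is bi-Lipschitz with constants $7/10$ and $13/10$. The maps $\Psi$ and $\Phi$ have differentiable local inverses with Lipschitz constants at most $10/7$ and $(10/7)\sqrt{s+1}$. Two GELU units and an output bias, applied to $\Phi(q)$, predict $v^\top q+c$ to within $\|v\|$ times the bound (6).

*Proof idea.* The source bounds the error and the Jacobian separately, obtaining bi-Lipschitz constants $1/2$ and $3/2$. Applying Cauchy–Schwarz to the stacked matrix $B$ gives the tighter bound (5), whose integral along a ray is exactly (6). The separate error calculation is then unnecessary (Appendix B).

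## 5 COMPARISON OF THE PROOFS

Table 1 shows what replaces each step of the earlier proof of the curves.

**Table 1: Steps in the two proofs of MZ-4.5 and MZ-4.6.**

| Source | This paper |
|---|---|
| Fourth moments and a projection formula for each law | One variance formula |
| Block form of a gate's Gaussian projection (MZ-C.4) | The model is affine on slices |
| Block form of a gate's spherical projection, modulo the identity (MZ-C.7) | The same observation |
| Inertia of a sum (MZ-C.5, first part) | Not needed |
| Matrix nearness by a doubly stochastic matrix and summation by parts (MZ-C.5, second part) | Interlacing, by one dimension count |
| An approximating sequence for each law | The same construction, once |

As a check, take the source's example $Q=\operatorname{diag}(4,2,1,-3)$ with $L=1$. The interlacing intervals are $[2,4]$, $[1,2]$ and $[-3,1]$. Their squared distances from $0$ sum to $5$, so the Gaussian error is $10$. Their squared distances from the best shift $t=3/2$ sum to $1/2$, so the error on $2\mathbb S^3$ is $\frac43\cdot\frac12=\frac23$. Both values match the source's Table 1.

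## 6 DISCUSSION AND LIMITATIONS

Both lower bounds come from one obstruction: $L$ gates leave $d-L$ directions in which the model has no curvature. The input law determines the scale $\kappa$ and whether a multiple of the identity is free.

The simplification of the curves lies in the lower bound and in treating the two laws together. The saving for the two-row code is modest, since its construction and spectral calculation are the source's. We make no claim about the source's other theorems, including its continuation obstruction (MZ-4.7), which is already proved by evaluating an explicit example. All results concern approximation and do not imply that training reaches the infimum.

## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been machine-checked.

## A THE GATE-BUDGET CURVES

This appendix contains the proofs for Sections 4.1 and 4.2.

### A.1 Two classical facts

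**Lemma A.1 (No gates).** Let $m\ge1$. Let $Y\in\mathbb R^m$ be standard Gaussian, with $\mathcal T=\{0\}$, or uniform on a centered sphere of radius $\rho\ge0$, with $\mathcal T=\mathbb R$. If $A$ is symmetric with eigenvalues $\mu_i$, then

$$
\min_{\ell\text{ affine}}\mathbb E\,(Y^\top AY-\ell(Y))^2=\tfrac23\,\mathbb E[Y_1^4]\,\min_{t\in\mathcal T}\sum_{i=1}^m(\mu_i-t)^2 .
$$

On the sphere, $\mathbb EY_1^4=3\rho^4/[m(m+2)]$.

*Proof.* Since $Y$ and $-Y$ have the same law, linear functions are orthogonal to even ones. The left side is therefore $\operatorname{Var}(Y^\top AY)$. By rotation we may take $A$ diagonal.

Put $p=\mathbb EY_1^4$. For $i\ne j$, the variable $(Y_i+Y_j)/\sqrt2$ has the law of $Y_1$, so $4p=2p+6\,\mathbb EY_i^2Y_j^2$. Hence

$$
\mathbb E\Big(\sum_ia_iY_i^2\Big)^2=\frac p3\Big[2\sum_ia_i^2+\Big(\sum_ia_i\Big)^2\Big].
$$

In the Gaussian case $p=3$; take $a_i=\mu_i$ and subtract the squared mean $(\sum_i\mu_i)^2$. On the sphere take $a_i=\mu_i-\bar\mu$, where the average $\bar\mu$ is the minimizing $t$. This changes the quadratic by a constant and makes its mean zero. Finally, $a_i=1$ gives $\rho^4=pm(m+2)/3$. □

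**Lemma A.2 (Cauchy interlacing).** If the leading principal block $A$ of $Q$ of order $d-L$ has eigenvalues $\mu_1\ge\dots\ge\mu_{d-L}$, then $\lambda_{i+L}\le\mu_i\le\lambda_i$.

*Proof.* The top $i$ eigenvectors of $A$, padded with zeros, span a space of dimension $i$. The bottom $d-i+1$ eigenvectors of $Q$ span a space of dimension $d-i+1$. The two spaces share a unit vector $x$, and $\mu_i\le x^\top Qx\le\lambda_i$. Applying this to $-Q$ gives the other inequality. □

### A.2 Proof of Theorem 4.1 (common curve)

**Step 1: the lower bound.** If $L\ge d$, then $R_L=0$ and there is nothing to prove. Otherwise fix $g\in\mathcal G_L$. Choose orthonormal coordinates $x=(y,z)\in\mathbb R^{d-L}\times\mathbb R^L$ in which every $w_l$ has zero $y$-component. Let $A$ be the $y$-block of $Q$ in these coordinates, with decreasing eigenvalues $\mu_i$.

For fixed $z$ the gates are constant, so $f-g$ is $y^\top Ay$ plus an affine function of $y$. Write $X=(Y,Z)$. Given $Z$, the vector $Y$ is standard Gaussian under the first law, and uniform on the sphere of radius $\sqrt{r^2-\|Z\|^2}$ under the second. Lemma A.1 gives

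$$
\mathbb E\big[(f-g)^2\mid Z\big]\ \ge\ \tfrac23\,\mathbb E[Y_1^4\mid Z]\,\min_{t\in\mathcal T}\sum_{i=1}^{d-L}(\mu_i-t)^2 .
$$

By Lemma A.2 and the identity $s^2=s_+^2+(-s)_+^2$,

$$
\sum_{i=1}^{d-L}(\mu_i-t)^2\ \ge\ \sum_{i=1}^{d-L}\big[(\lambda_{i+L}-t)_+^2+(t-\lambda_i)_+^2\big]=R_L(t).
$$

Taking expectations over $Z$ yields $\mathbb E(f-g)^2\ge\kappa\inf_{t\in\mathcal T}R_L(t)$.

**Step 2: the upper bound.** Fix $t\in\mathcal T$ and use coordinates in which $Q=\operatorname{diag}(\lambda_i)$. For $l\le\min\{L,d\}$, define the linear forms

$$
u_l=\sqrt{(\lambda_l-t)_+}\;x_l,\qquad v_l=\sqrt{(t-\lambda_{d+1-l})_+}\;x_{d+1-l}.
$$

Then

$$
x^\top Qx=t\|x\|^2+\sum_l(u_l^2-v_l^2)+\sum_ie_ix_i^2,
\qquad
e_i=\mathbf 1_{i>L}(\lambda_i-t)_+-\mathbf 1_{i\le d-L}(t-\lambda_i)_+ .
$$

At most one term of each $e_i$ is nonzero, so $\sum_ie_i^2=R_L(t)$.

The term $t\|X\|^2$ is constant. As $\tau\to0$, the single gated term

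$$
\tau^{-1}(u_l-v_l)\tanh\big(\tau(u_l+v_l)\big)
$$

tends to $u_l^2-v_l^2$ in mean square, by dominated convergence and $|\tanh s|\le|s|$. By Lemma A.1 and $0\in\mathcal T$, some affine function approximates $\sum_ie_ix_i^2$ with mean squared error at most $\kappa R_L(t)$. The free affine term of $\mathcal G_L$ absorbs this function, the constant, and $c_*+a_*^\top x$. Hence $\mathcal E_L\le\kappa R_L(t)$. □

### A.3 Proofs of Corollaries 4.2–4.4

By the definition of $R_L$,

$$
R_L(t)=0\iff n_+(Q-tI)\le L\ \text{ and }\ n_-(Q-tI)\le L. \tag{A.1}
$$

**Gaussian curve.** We have $R_L(0)=\sum_{j>L}(\alpha_j^2+\beta_j^2)$. This gives (2), and (A.1) gives the zero criterion. The gate weights in Step 2 are proportional to $\tau$. Members of $\mathcal G_L$ grow at most linearly, so none equals $f$ when $Q\ne0$.

For covariance $\Sigma$ of rank $k\ge1$, write $X=M\xi$, where $\xi\sim\mathcal N(0,I_k)$ and $MM^\top=\Sigma$. Since $M^\top$ is onto, $g\mapsto g(M\,\cdot)$ maps $\mathcal G_L$ onto the same class in dimension $k$. The target matrix becomes $M^\top QM$. Its nonzero eigenvalues are those of $Q\Sigma$, and hence those of $\Sigma^{1/2}Q\Sigma^{1/2}$. If $\Sigma=0$, both sides of (2) vanish. □

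**Spherical curve.** Suppose $2L<d$. The indices $L<i\le d-L$ occur in both sums of $R_L(t)$ and together contribute $\sum_{i=L+1}^{d-L}(\lambda_i-t)^2$. This is least at $t=\bar\lambda_L$. The other terms are nonnegative and vanish there, because $\lambda_{d-L}\le\bar\lambda_L\le\lambda_{L+1}$. This proves (3).

At $t=\lambda_{\lceil d/2\rceil}$, both counts in (A.1) are at most $\lfloor d/2\rfloor$, so $\mathcal E_L=0$ when $2L\ge d$. The infimum over $t$ is thus always attained, and (A.1) gives the smallest gate count. For distinct eigenvalues the two counts sum to at least $d-1$ at every $t$, so the larger is at least $\lfloor d/2\rfloor$.

For (4), any $C$ with $n_\pm(C)\le L$ makes $x^\top Cx$ a sum of $L$ differences of squares of linear forms. The approximation in Step 2 then gives $\mathcal E_L\le\kappa\|Q-C-tI\|_F^2$. Equality holds for the optimal $t$ and $x^\top Cx=\sum_l(u_l^2-v_l^2)$. □

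**Arbitrary gating.** Step 1 uses only that $g$ is affine in $y$ for fixed $z$. This holds in both classes, with the rows of $W$ serving as the $w_l$ in (a). The upper bound for (a) follows because that class contains $\mathcal G_L$.

For (b), follow the source and replace $\tau^{-1}\tanh(\tau s)$ in Step 2 by $[\phi(\theta_0+\tau s)-\phi(\theta_0)]/[\tau\phi'(\theta_0)]$. This tends to $s$ and is bounded by a constant times $|s|$. The subtracted constant contributes only a linear term to $g$. □

## B THE TWO-ROW CODE

This appendix proves Theorem 4.5. Steps 1 and 2 recall the source's calculations, and Step 3 replaces its two estimates.

**Step 1: the encoding.** Let $U$ have the columns $\operatorname{sign}z_1,\operatorname{sign}z_2,|z_1|,|z_2|$, each divided by $\sqrt D$. These are unit vectors, pairwise orthogonal except that the last two have inner product $4/5$. Thus $\|U\|_2^2=9/5$, and $JJ^\top=2I-UU^\top$ has least eigenvalue $1/5$. It follows that $B$ is defined, $JB=I$ and $\|B\|_2=\sqrt5$.

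Put $u_i=B_iq$. Since $B_i=P_iS_i(JJ^\top)^{-1}$, we have $u_i\perp\mathbf 1,z_i$ and $S_1u_1+S_2u_2=q$. The row $z_i+u_i$ is centered, with variance $1+\|u_i\|^2/D$. It has the signs of $z_i$, because $\|u_i\|\le\sqrt5/10<\sqrt{2/5}$.

**Step 2: the remainder.** For centered $y\ne0$ and $a>0$, we have $N(y/a)=y/\sqrt{\|y\|^2/D+\epsilon a^2}$. Induction gives $N^{\circ s}(y)=y/\sqrt{\sigma\|y\|^2/D+\epsilon^s}$, where $\sigma=\sum_{j=0}^{s-1}\epsilon^j$. With $\chi=\sigma/a_0^2\le1$ and $\eta(u)=(1+\chi\|u\|^2/D)^{-1/2}$, this gives

$$
\Psi(q)-q=\sum_{i=1}^2S_i\,(\eta(u_i)-1)(z_i+u_i).
$$

**Step 3: one derivative bound.** We have $|\eta(u)-1|\le\|u\|^2/(2D)$, $\|\nabla\eta(u)\|\le\|u\|/D$ and $\|z_i+u\|\le\sqrt D+\|u\|$. By the product rule, the derivative of $u\mapsto(\eta(u)-1)(z_i+u)$ has norm at most

$$
\|u\|\Big(\frac1{\sqrt D}+\frac{3\|u\|}{2D}\Big).
$$

Now $\|u_i\|\le\sqrt5\|q\|$, and for any unit vector $w$,

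$$
\sum_i\|u_i\|\,\|B_iw\|\le\|Bq\|\,\|Bw\|\le5\|q\|.
$$

The chain rule gives the first inequality of (5). That bound is largest at $D=4$ and $\|q\|=1/10$, where it is below $0.292$.

**Step 4: consequences.** Integrating (5) along the segment from $0$ to $q$ gives (6), since $\Psi(0)=0$. Integrating between any two points of the ball gives the bi-Lipschitz constants. The inverse function theorem supplies the differentiable local inverses, and $a_0\le\sqrt{s+1}$ gives the constant for $\Phi$.

Finally, $v^\top\Psi(q)+c$ is affine in $\Phi(q)$, and Cauchy–Schwarz bounds its error by $\|v\|$ times (6). As the source observes, $\operatorname{GELU}(t)-\operatorname{GELU}(-t)=t$, so two units and an output bias implement this head. □
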